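# Tight Complexity Bounds for Ridge-Regularized Policy Gradients in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** C-PG (Montenegro et al., 2025) is a primal-dual policy gradient method whose last iterate converges globally when the Lagrangian is gradient dominated with exponent $\psi\in[1,2]$. We determine its worst-case complexity under the best choice of regularization, batch size, and constant admissible learning rates. With exact gradients, the known rate $\widetilde O(\epsilon^{-2/\psi})$ cannot be improved. With estimated gradients, the complexity is $\widetilde\Theta(\epsilon^{-1-4/\psi})$, exactly one power of $\epsilon$ better than the known bound. For $\psi=1$, the exponent is thus $5$ rather than $6$, and the target $\epsilon^{-2}$ is out of reach for every $\psi$. The lower bounds come from two attracting cycles. The first lives in a tabular problem with two decision states. It shows that the dual learning rate must exceed the primal one by a factor of order $\omega^{-2}$, where $\omega$ is the regularization parameter. The second is sustained by bounded, zero-mean noise on constraints that every policy satisfies. Our upper bound also covers deterministic deployment, where it saves three powers of $\epsilon$.

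## 1. Introduction

In constrained reinforcement learning, an agent minimizes an expected cost while keeping other expected costs below given thresholds. A common approach runs policy gradient descent on the Lagrangian and gradient ascent on its multipliers. Since a single policy is eventually deployed, the relevant guarantees concern the *last iterate*.

Montenegro et al. (2024, 2025) obtain such guarantees for general parameterizations and multiple constraints. Their algorithm, C-PG, adds a ridge term of weight $\omega$ to the dual problem. Under standard gradient domination, their bounds are $O(\epsilon^{-2})$ exact gradients, $\widetilde O(\epsilon^{-6})$ samples, and $\widetilde O(\epsilon^{-8})$ samples when a deterministic policy is deployed. Their learning rates differ by a factor of order $\omega^{-2}$.

They ask whether the sample complexity of C-PG can be lowered to the $\epsilon^{-2}$ bound of Vaswani et al. (2022), and whether two time scales can be avoided. We show how much of each bound is due to the algorithm and how much to its analysis.

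**Original Contribution.** Table 1 summarizes the results.

- In Section 3, we prove lower bounds that hold for all admissible tunings of C-PG, with at most four parameters and two constraints. The main steps are that the learning rates must satisfy $\zeta_\lambda/\zeta_\theta\gtrsim\omega^{-2}$ and that the batch size must satisfy $N\gtrsim\zeta_\lambda\epsilon^{-2/\psi}$.
- In Section 4, we match these bounds, up to a constant for exact gradients and up to $\log^2(1/\epsilon)$ for estimated ones. The algorithm is unchanged, and the analysis extends to deterministic deployment.

| | Montenegro et al. (2025) | Upper bound here | Lower bound here |
|---|---|---|---|
| Exact gradients | $\epsilon^{-2/\psi}$ | $\epsilon^{-2/\psi}$ | $\epsilon^{-2/\psi}$ |
| Estimated gradients | $\epsilon^{-2-4/\psi}$ | $\epsilon^{-1-4/\psi}$ | $\epsilon^{-1-4/\psi}$ |
| Deterministic deployment | $\epsilon^{-4-4/\psi}$ | $\epsilon^{-1-4/\psi}$ | not addressed |
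| Ratio $\zeta_\lambda/\zeta_\theta$ | $\omega^{-2}$ | $\omega^{-2}$ | $\omega^{-2}$ |

*Table 1: Bounds for C-PG, with logarithms omitted.*

Section 5 discusses related work. Appendix A contains the two longest proofs.

## 2. Preliminaries

**Notation.** Norms are Euclidean, $\Pi$ denotes projection, and $(\cdot)^+$ is the coordinatewise positive part. Positive constants $c,C$ may change between lines and, unless stated otherwise, depend only on $\psi$ and $\alpha$ below. The accuracy $\epsilon$ is always sufficiently small. A random vector $\xi$ is *$s$-sub-Gaussian* if $\mathbb E\exp(\|\xi\|^2/s^2)\le e$. We write

$$\tau_\epsilon=\epsilon^{1-2/\psi}\quad\text{if }\psi<2,\qquad \tau_\epsilon=\log(1/\epsilon)\quad\text{if }\psi=2.$$

**Constrained Optimization Problem.** Consider a constrained Markov decision process (CMDP) with policy parameters in a compact convex set $\Theta\subset\mathbb R^d$. Let $f(\theta)$ be the expected objective cost, and let $g(\theta)\in\mathbb R^U$ collect the expected constraint costs minus their thresholds. The optimal value is $f^*=\min\{f(\theta):g(\theta)\le0\}$. We call $\theta$ an *$\epsilon$-solution* if $f(\theta)\le f^*+\epsilon$ and $\max_i g_i(\theta)\le\epsilon$. Every pair $(f,g)$ constructed below is realized by a CMDP in which the agent plays the action $\theta$.

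**The Algorithm.** Define

$$\mathcal L_\omega(\theta,\lambda)=f(\theta)+\langle\lambda,g(\theta)\rangle-\tfrac\omega2\|\lambda\|^2,\qquad \Lambda=\{\lambda\ge0:\|\lambda\|\le R/\omega\}.$$

Montenegro et al. take $R=\sqrt U J_{\max}$, where $J_{\max}$ is the effective horizon. We only use $R\ge1$. C-PG iterates

$$\theta_{k+1}=\Pi_\Theta\big(\theta_k-\zeta_\theta\widehat\nabla_\theta\mathcal L_\omega(\theta_k,\lambda_k)\big),\qquad \lambda_{k+1}=\Pi_\Lambda\big(\lambda_k+\zeta_\lambda(\widehat g(\theta_{k+1})-\omega\lambda_k)\big).$$

**Assumptions.** We use the four assumptions of Montenegro et al. (2025, Section 3.2) in the following normalized form.

**Assumption 2.1 (Saddle Point).** $\mathcal L_0$ has a saddle point $(\theta^*,\lambda^*)$ on $\Theta\times\mathbb R^U_{\ge0}$ with $\|\lambda^*\|\le1$.

**Assumption 2.2 ($\psi$-Gradient Domination).** Let $S(\theta,\lambda)$ be the distance from $-\nabla_\theta\mathcal L_0(\theta,\lambda)$ to the normal cone of $\Theta$ at $\theta$. For all $\theta\in\Theta$ and $\lambda\ge0$,

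$$S(\theta,\lambda)^\psi\ge\alpha\Big(\mathcal L_0(\theta,\lambda)-\min_\Theta\mathcal L_0(\cdot,\lambda)\Big).$$

**Assumption 2.3 (Regularity).** We have $0\le f\le1$ and $\|g\|\le1$, and the maps $f,g,\nabla f,\nabla g$ are $1$-Lipschitz.

**Assumption 2.4 (Estimators).** Conditionally on all earlier samples, the estimators computed from a batch of size $N$ are unbiased. The primal error is $(1+\|\lambda\|)/\sqrt N$-sub-Gaussian, and the dual error is $1/\sqrt N$-sub-Gaussian.

These versions are stronger than the original ones in three ways:

- There is no additive error in Assumption 2.2.
- The quantity $S$ accounts for the projection. It is at most the gradient norm, with equality in the interior of $\Theta$.
- The errors have light tails, as they do for bounded costs and bounded or Gaussian scores.

Our lower bounds therefore apply to the original class as well.

We will verify Assumption 2.2 through a standard observation. Suppose a function equals $\varphi\circ q$, where $q$ is a fixed diffeomorphism from $\Theta$ onto a convex set and $\varphi$ is convex with modulus $m\ge0$. Let $t$ be the distance from $q(\theta)$ to a minimizer of $\varphi$. Pulling back the segment between these points gives a feasible direction of norm at most $Ct$. Thus, the optimality gap is at most $CSt-mt^2/2$, and

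$$\text{gap}\le CS,\qquad\text{and, if }m>0,\qquad \text{gap}\le C_m\min\{S,S^2\}\le C_mS^\psi.\tag{1}$$

**Definition 2.5 (Tunings).** A tuning $(\omega,\zeta_\theta,\zeta_\lambda,N,K)$ is *admissible* if $\omega\zeta_\lambda\le1$, $\zeta_\theta\zeta_\lambda\le1$, and, only when $\psi>1$, $\zeta_\theta\le\zeta_\lambda$. It is *$\epsilon$-accurate* if $\theta_K$ is an $\epsilon$-solution with probability at least $3/4$, on every instance satisfying Assumptions 2.1–2.4 and from every initialization with $\|\lambda_0\|\le1$. It is *$\epsilon$-accurate for exact gradients* if this holds whenever both errors vanish.

Admissible tunings include those analyzed by Montenegro et al., as well as single time-scale ones.

## 3. Lower Bounds for C-PG

In this section, we prove the following result. We first introduce a robustness tool (Section 3.1), then build the two cycles (Sections 3.2 and 3.3), and finally combine them (Section 3.4).

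**Theorem 3.1 (Lower Bounds).** *For each $\psi\in[1,2]$ there is $\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$ and every admissible tuning.*

1. *If it is $\epsilon$-accurate for exact gradients, then $\zeta_\lambda/\zeta_\theta\ge c\,\omega^{-2}$ and $K\ge c\,\tau_\epsilon\,\epsilon^{-1}$.*
2. *If it is $\epsilon$-accurate, then $KN\ge c\,\tau_\epsilon\,\epsilon^{-2-2/\psi}$.*

### 3.1 Traps

Let $\mathcal X\subseteq\mathbb R^4$ be a product of lines and closed half-lines, and let $F$ be a polynomial vector field. The *reflected flow* $\Phi_t$ solves

$$X=\Gamma\Big(X(0)+\int_0^\cdot F(X(t))\,dt\Big).$$

Here $\Gamma$ is the coordinatewise Skorokhod map. It is the identity on a line, and $(\Gamma y)(t)=y(t)+\sup_{s\le t}(-y(s))^+$ on $[0,\infty)$. We call $\Gamma y-y$ the *push*. Both $\Gamma$ and the push are Lipschitz in the supremum norm. All paths below are bounded, so we may treat $F$ as bounded and Lipschitz.

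A *trap* is a compact set $B\subset\mathcal X$ with a time $T>0$ such that $\Phi_T(B)$ lies in the interior of $B$ relative to $\mathcal X$. The set $\widehat B=\bigcup_{t\ge0}\Phi_t(B)$ is then compact.

**Lemma 3.2 (Robustness of Traps).** *For every trap and every bounded neighborhood $\mathcal N$ of $\widehat B$, there is $\gamma_0>0$ with the following property. Let $X_0\in B$ and $0<\eta\le\gamma_0$. Suppose that, whenever $l\le K$ and $X_0,\dots,X_{l-1}\in\mathcal N$,*

$$X_l=\Pi_{\mathcal X}\big(X_{l-1}+\eta(F(X_{l-1})+e_{l-1})\big),\qquad \Big\|\eta\sum_{k=j}^{l-1}e_k\Big\|\le\gamma_0\ \text{ if }(l-j)\eta\le T+1.$$

*Then $X_0,\dots,X_K\in\mathcal N$.*

*Proof.* The piecewise constant interpolation of the iterates is the image under $\Gamma$ of the unprojected partial sums. Suppose $X_j\in B$. By Grönwall's inequality and induction, the next $\lceil T/\eta\rceil$ iterates stay within $C\gamma_0$ of the flow from $X_j$, and hence in $\mathcal N$. The last of them is within $C\gamma_0$ of the compact set $\Phi_T(B)$. It therefore belongs to $B$ for small $\gamma_0$, and the argument repeats. ∎

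### 3.2 The Ratio of the Learning Rates

Set $b=4/25$ and $\Theta=[10^{-3},1]^2$. For $\theta=(u,v)$, define

$$h_1=uv-b+\delta(u-a),\qquad h_2=b-uv+\delta(u-a).$$

On $\mathcal X=(-\infty,1]^2\times[0,\infty)^2$, consider the reflected flow of

$$\dot\theta=-\nabla h(\theta)^\top\mu,\qquad \dot\mu=h(\theta)/2.\tag{2}$$

**Lemma 3.3 (An Infeasible Trap).** *There are $a\in(b,\sqrt b)$ and $\delta\in(0,1)$ such that (2) has a trap containing a point with $\mu=0$. On $\widehat B$, we have $u,v>10^{-3}$ and $\max\{h_1,h_2\}>0$.*

*Proof Sketch.* For $\delta=0$, there is a periodic orbit on the diagonal $u=v$ that touches the corner $(1,1)$. For small $\delta>0$, the dynamics drift toward the feasible region, which lies in $\{u<v\}$. They also amplify the oscillation. The orbit therefore keeps hitting the corner, where the projection erases the drift. The full proof is in Appendix A.1.

**Proposition 3.4 (Necessary Time-Scale Separation).** *There are $c_1,c_2>0$ and a strictly feasible instance with $d=U=2$, satisfying Assumptions 2.1–2.3, with the following property. From a fixed initialization with $\lambda_0=0$, every admissible tuning with $\zeta_\lambda/\zeta_\theta\le c_1\omega^{-2}$ and exact gradients yields $\max_i g_i(\theta_k)\ge c_2$ for all $k$.*

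*Proof.* Take $g=\kappa h$ and $f=\kappa'(u^2+u^2v^2)$. Here $\kappa$ is a small constant, $\kappa'=0$ if $\psi=1$, and $\kappa'>0$ is a much smaller constant otherwise.

The map $q=(u,uv)$ sends $\Theta$ diffeomorphically onto a convex quadrilateral. In these coordinates, $g$ is affine and $f=\kappa'\|q\|^2$. Hence, (1) gives Assumption 2.2 uniformly in $\lambda$. At $(b,1)$, both constraints equal $-\kappa\delta(a-b)<0$. Convex duality then gives a saddle point with $\|\lambda^*\|_1\le2\kappa'/(\kappa\delta(a-b))\le1$. Assumption 2.3 holds for small $\kappa,\kappa'$.

Let $r=\zeta_\lambda/\zeta_\theta$, $\mu_k=\lambda_k/\sqrt{2r}$, and $\eta=\kappa\sqrt{2\zeta_\theta\zeta_\lambda}\le\sqrt2\kappa$. In the variables $(\theta,\mu)$, C-PG is the projected Euler scheme for (2), with step $\eta$ and error

$$e_k=\Big(-\frac{\nabla f(\theta_k)}{\kappa\sqrt{2r}},\ \ \frac{h(\theta_{k+1})-h(\theta_k)}2-\frac{\omega\sqrt r}{\sqrt2\,\kappa}\,\mu_k\Big).$$

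Choose $\mathcal N$ on which the inequalities of Lemma 3.3 hold with a margin. Since $r\ge1$ whenever $\kappa'>0$, on $\mathcal N$ we have

$$\|e_k\|\le C\big(\kappa+\kappa'/\kappa+\sqrt{c_1}/\kappa\big),\qquad \|\lambda_k\|\le C\sqrt{c_1}/\omega.$$

Choose $\kappa$ small, and then $\kappa'$ and $c_1$ smaller. Neither the lower faces of $\Theta$ nor the norm bound in $\Lambda$ affects a step from $\mathcal N$. Lemma 3.2 concludes the proof. ∎

For $\psi=1$, this instance is a directly parameterized tabular CMDP. The agent advances from a first state with probability $u$, then from a second state to a goal with probability $v$, and otherwise stops. Both costs charge $\kappa\delta$ for the first move. One also charges $\kappa$ for reaching the goal, and the other charges $\kappa$ for stopping.

The threshold $\omega^{-2}$ arises because the multipliers oscillate with amplitude of order $\sqrt r$. The ridge term cannot damp them until $\omega\sqrt r$ is of constant order.

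### 3.3 The Noise in the Dual Update

Projecting onto $\lambda\ge0$ turns zero-mean noise into a positive average multiplier. If the noise level depends on $\theta$, the resulting force need not be a gradient. We use it to drive a rotation that blocks descent in the remaining coordinates.

**Proposition 3.5 (Necessary Batch Size).** *There is $c_3>0$ with the following property. Suppose an admissible tuning satisfies*

$$\omega\le4\epsilon,\qquad \zeta_\lambda/\zeta_\theta\ge c_1\omega^{-2},\qquad K\le\epsilon^{-6},\qquad N\le c_3\,\zeta_\lambda\,\epsilon^{-2/\psi}.$$

*Then there are an instance with $d=4$ and $U=2$, satisfying Assumptions 2.1–2.4, and an initialization with $\lambda_0=0$, such that $\min_{k\le K}f(\theta_k)\ge f^*+2\epsilon$ with probability at least $1/2$.*

*Proof.* **Part I: the cycle.** For $X=(x,z)\in\mathcal X=\mathbb R^2\times\mathbb R^2$, consider

$$\dot x=V(x):=(1-\|x\|^2)x+(-x_2,x_1),\qquad \dot z=-\nabla_z\big[z_1+\tfrac12(z_2-x_1z_1)^2\big].\tag{3}$$

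Along $x=(\cos t,\sin t)$, the second equation is $\dot z=-(1,0)-nn^\top z$, with $n=(-\cos t,1)$. Homogeneous solutions satisfy $\frac d{dt}\|z\|^2=-2\langle n,z\rangle^2$. One whose norm is preserved over a period is constant and orthogonal to every $n(t)$, so it is zero. The period map in $z$ is therefore a strict contraction.

The radial Floquet multiplier of the first equation is $e^{-4\pi}$. Thus, (3) has an asymptotically stable periodic orbit, and a small closed neighborhood of it is a trap for large $T$. Fix $\mathcal N$ and $\gamma_0$ as in Lemma 3.2, and fix $A$ with $\mathcal N\subset[1-A,A-1]^4$.

**Part II: the instance.** Let $\chi$ be smooth and supported in $(-2A,2A)$, with $|\chi|\le2A$ and $\chi(t)=t$ on $[-A,A]$. With $x^\circ=(A',A')$, set

$$\phi(X)=\tfrac12\|x-x^\circ\|^2+(z_1+D)+\tfrac12y^2,\qquad y=z_2-x_1\chi(z_1).$$

Choose the constant $A'\ge A$ so that both coordinates of

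$$m(X):=-\nabla_x\phi(X)-V(x)$$

are positive on $[-A,A]^4$. For a small constant $\kappa$, define $\ell\le1$ by $\kappa A\ell^\psi=2\epsilon$, and put $D=2A\ell^{\psi-2}$. The parameter is $\theta=\ell X$, with

$$X\in[-A',A']^2\times[-D,2A]\times[-2AA',2AA'],$$

$$f(\theta)=\kappa\ell^2\phi(X),\qquad g(\theta)=\kappa\ell\sqrt\omega\,(x-x^\circ).$$

Every parameter is feasible, so we may take $\lambda^*=0$, and $f^*=0$. The first two derivatives of $\phi$ are bounded independently of $D$, and $f\le C\kappa\ell^\psi$. This gives Assumption 2.3. On $\mathcal N$, we have $f\ge\kappa\ell^2D/2=2\epsilon$.

To check Assumption 2.2, put $\mu=\sqrt\omega\lambda/\ell$, $\widetilde S=S/(\kappa\ell)$, and $\varphi(x)=\frac12\|x-x^\circ\|^2+\langle\mu,x\rangle$. The Lagrangian gap equals

$$\kappa\ell^2\big[(\varphi(x)-\min\varphi)+\tfrac12y^2+(z_1+D)\big].$$

We bound its three terms.

- Moving $z_2$ toward $x_1\chi(z_1)$ is feasible, so $|y|\le\widetilde S$. As $y$ is bounded, $y^2\le C\widetilde S^\psi$.
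- The stationarity measure of $\varphi$ is at most $\widetilde S+C|y|\le C\widetilde S$. By (1), $\varphi(x)-\min\varphi\le C\widetilde S^\psi$.
- If $z_1>-D$, decreasing $z_1$ is feasible. Then $\widetilde S\ge1-C|y|$, so $\widetilde S\ge c$ and $z_1+D\le CD\widetilde S^\psi$.

The gap is therefore at most $C\kappa\ell^2D\widetilde S^\psi\le C\kappa^{1-\psi}S^\psi$.

**Part III: the noise.** Let $\rho=\omega\zeta_\lambda\le1$. Each coordinate of $Z_k\in\mathbb R^2$, for $k\in\mathbb Z$, is a sum of $N$ independent random signs divided by $\sqrt N$. Let $M_k$ be the stationary solution of the contractive recursion

$$M_{k+1}=\big((1-\rho)M_k+\sqrt\rho\,Z_k\big)^+,$$

and let $\bar M$ be the mean of either coordinate. Squaring the recursion gives $\mathbb E M_{k,i}^2\le1/(2-\rho)\le1$. Moreover, $M_{k,i}$ dominates the positive part of $\sqrt\rho\sum_{j\ge0}(1-\rho)^jZ_{k-1-j,i}$, a series of signs with variance at least $1/2$. By Khintchine's inequality, $c\le\bar M\le1$.

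The primal gradient is exact. A sample of the $i$-th constraint cost is $\frac12+g_i(\theta)\pm\sigma_i(\theta)$, with an independent fair sign, and its threshold is $\frac12$. We take

$$\sigma_i(\theta)=\ell\sqrt{N/\zeta_\lambda}\;m_i(X)/\bar M\quad\text{on }[-A,A]^4,$$

and $\sigma_i=0$ elsewhere. For small $c_3$, we have $\sigma_i\le1/4$. The costs then lie in $[0,1]$, and their empirical means satisfy Assumption 2.4.

Put $\eta=\kappa\zeta_\theta$. The hypotheses give $\eta\le C\epsilon\rho$. Flipping one sign at time $j<k$ changes $M_k$ by at most $2\sqrt{\rho/N}(1-\rho)^{k-1-j}$. The squared bounded differences thus add up to at most $4$ for one coordinate of $M_k$, and to at most $4n/\rho$ for a sum of $n$ consecutive values.

McDiarmid's inequality and a union bound now show that, with probability at least $1-CK^2e^{-c\epsilon^{-1/3}}\ge1/2$,

$$M_{k,i}\le\epsilon^{-1/4},\qquad \Big|\eta\sum_{k=j}^{l-1}(M_{k,i}-\bar M)\Big|\le\epsilon^{1/3}\tag{4}$$

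for all indices up to $K$ with $(l-j)\eta\le T+1$. We work on this event.

**Part IV: tracking.** Start from $X_0\in B$ and $\mu_0=0$. With coordinatewise products, the updates read

$$X_{k+1}=X_k-\eta\big(\nabla\phi(X_k)+(\mu_k,0)\big),$$

$$\mu_{k+1}=\Big((1-\rho)\mu_k+\rho\kappa(x_{k+1}-x^\circ)+\sqrt\rho\;m(X_{k+1})Z_k/\bar M\Big)^+.$$

Let $d_k=\mu_k-m(X_k)M_k/\bar M$. While $X_k\in\mathcal N$, we have $\|X_{k+1}-X_k\|\le C\eta(\epsilon^{-1/4}+\|d_k\|)$. The positive part is nonexpansive and positively homogeneous, so

$$\begin{aligned}\|d_{k+1}\|&\le(1-\rho)\|d_k\|+C\rho\kappa+C\epsilon^{-1/4}\|X_{k+1}-X_k\|\\&\le(1-\rho/2)\|d_k\|+C\rho(\kappa+\sqrt\epsilon).\end{aligned}$$

Hence, $\|d_k\|\le C\epsilon^{-1/4}(1-\rho/2)^k+C(\kappa+\sqrt\epsilon)$. In particular, $\|X_{k+1}-X_k\|\le C\eta\epsilon^{-1/4}<1$ and $\|\lambda_{k+1}\|\le1/\omega$. Inductively, the projection onto $\Theta$ and the norm bound in $\Lambda$ are inactive, which justifies the displayed updates.

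These updates are an Euler scheme for (3), with error $e_k=\big(m(X_k)(1-M_k/\bar M)-d_k,\ 0\big)$. On a window with $(l-j)\eta\le T+1$, the total variation of $m(X_k)$ is at most $C\epsilon^{-1/4}$. Summation by parts and (4) give

$$\Big\|\eta\sum_{k=j}^{l-1}e_k\Big\|\le C\big(\epsilon^{1/12}+\epsilon^{3/4}+\kappa+\sqrt\epsilon\big)\le\gamma_0$$

for small $\kappa$ and $\epsilon$. By Lemma 3.2, all iterates lie in $\mathcal N$, where $f\ge2\epsilon$. ∎

### 3.4 Rates Computation

*Proof of Theorem 3.1.* Take $\alpha_0$ below the domination constants of all the instances used in this section. Suppose the tuning is $\epsilon$-accurate for exact gradients.

First, let $\Theta=[0,1]$, $f=(1-\theta)^2/2$, and $g=\theta-1/2$. The assumptions hold by (1), with $\lambda^*=1/2$. The pair $\lambda=1/(2+2\omega)$, $\theta=1-\lambda$ is a fixed point of C-PG with violation $\omega\lambda$. Therefore,

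$$\omega\le4\epsilon.\tag{5}$$

Second, let $g=0$ and $f=G\theta$ on $[0,4\epsilon/G]$, where $G=(4\epsilon)^{1/\psi}$. Assumption 2.2 holds with $\alpha=1$. From the right endpoint, $f(\theta_K)\ge4\epsilon-K\zeta_\theta G^2$. For $\psi=2$, use instead $f=\theta^2/4$ on $[0,1]$. In this case admissibility gives $\zeta_\theta\le1$, so $\theta_K\ge e^{-K\zeta_\theta}$ from $\theta_0=1$. In both cases,

$$K\zeta_\theta\ge c\,\tau_\epsilon.\tag{6}$$

Proposition 3.4 gives $\zeta_\lambda\ge c_1\omega^{-2}\zeta_\theta$, and hence $K\zeta_\lambda\ge c\tau_\epsilon\omega^{-2}$. Together with $\zeta_\lambda\le1/\omega$ and (5), this proves the first claim.

The second claim is immediate if $K>\epsilon^{-6}$. Otherwise, Proposition 3.5 gives

$$KN\ge c_3K\zeta_\lambda\epsilon^{-2/\psi}\ge c\,\tau_\epsilon\,\epsilon^{-2-2/\psi}.\qquad∎$$

## 4. Matching Convergence Guarantees

### 4.1 Convergence Analysis

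We allow biased estimators, so that one theorem also covers deterministic deployment. Write $L_k=1+\|\lambda_k\|$ and $\iota=\log(1/\omega)$.

**Theorem 4.1 (Last-Iterate Convergence).** *Under Assumptions 2.1–2.3, there are constants $\gamma,C>0$ with the following property. Set*

$$\omega=\epsilon/4,\qquad \zeta_\lambda=1/\omega,\qquad \zeta_\theta=\omega/10,\qquad K=\lceil C\tau_\epsilon/\epsilon\rceil.$$

*Suppose that, conditionally on all earlier samples:*

- *the primal error is $\beta_k+\nu_k$, where $\|\beta_k\|^2\le\gamma L_k^2\omega^{2/\psi}/\iota$, and $\nu_k$ is centered and $L_k\sqrt{\gamma\omega/\iota}$-sub-Gaussian;*
- *the dual error, which need not be centered, is $\sqrt{\gamma\omega^{1+2/\psi}}/\iota$-sub-Gaussian.*

*Then, from any initialization, $\theta_K$ is an $\epsilon$-solution with probability at least $1-\epsilon$.*

*Proof Sketch.* With this tuning, C-PG is an inexact gradient method on $H=f+\|g^+\|^2/(2\omega)$. A dual error $\xi$ can increase $H$ by $\|\xi\|^2/\omega$, and a one-step descent argument pays this amount at every iteration. We instead compare a whole window of iterates with one proximal point. Near the optimum, a window has order $1/\omega$ iterations, and the error is paid only once per window. Suffix averaging controls the individual iterates. The full proof is in Appendix A.2.

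**Corollary 4.2 (Complexity of C-PG).** *Let $\alpha\le\alpha_0$. Among admissible tunings, the least $K$ that is $\epsilon$-accurate for exact gradients is $\Theta(\tau_\epsilon/\epsilon)$. The least $KN$ of an $\epsilon$-accurate tuning satisfies*

$$c\,\tau_\epsilon\,\epsilon^{-2-2/\psi}\le KN\le C\,\tau_\epsilon\,\epsilon^{-2-2/\psi}\log^2(1/\epsilon).$$

*Proof.* The tuning of Theorem 4.1 is admissible. Under Assumption 2.4, its conditions on the errors hold with $N=\lceil\gamma^{-1}\iota^2\omega^{-1-2/\psi}\rceil$. The lower bounds are Theorem 3.1. ∎

Since $f$ and $g$ are bounded, Theorem 4.1 also bounds the expected objective gap and the expected violations by $2\epsilon$.

### 4.2 Deterministic Policy Deployment

Now let $f$ and $g$ describe a family of deterministic policies. The parameter-based variant of C-PG collects each trajectory with parameter $\theta+\sigma W$, where $W\sim\mathcal N(0,I_d)$. Given the trajectory costs $C_0,\dots,C_U$, it averages $W(C_0+\sum_i\lambda_iC_i)/\sigma$ for the primal update. It averages the constraint costs of a fresh batch for the dual update. The deployed policy has parameter $\theta_K$ and no noise.

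**Corollary 4.3 (Deterministic Deployment).** *Suppose that trajectory costs lie in $[0,1]$, that Assumptions 2.1 and 2.2 hold, and that Assumption 2.3 holds on $\mathbb R^d$. With $\sigma^2=c\,\omega^{2/\psi}/(d\iota)$, the deployed policy is an $\epsilon$-solution with probability at least $1-\epsilon$ after $\widetilde O(d^2\epsilon^{-1-4/\psi})$ trajectories. Here constants may also depend on $U$.*

*Proof.* The primal estimator has mean $\mathbb E\nabla_\theta\mathcal L_0(\theta+\sigma W,\lambda)$, so $\|\beta_k\|^2\le L_k^2d\sigma^2$. The $i$-th coordinate of each summand is bounded by $CL_k|W_i|/\sigma$. Hence, $\nu_k$ is $CL_k\sqrt{d/(N\sigma^2)}$-sub-Gaussian.

The dual estimator has bias at most $d\sigma^2/2$, so its error is $C(N^{-1/2}+d\sigma^2)$-sub-Gaussian. Since $\omega^{4/\psi}\le\omega^{1+2/\psi}$, the conditions of Theorem 4.1 hold for small $c$ and $N=\lceil Cd^2\iota^2\omega^{-1-2/\psi}\rceil$. ∎

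Thus, the batch size that controls the dual noise also absorbs the factor $\sigma^{-2}$ in the primal variance.

## 5. Related Work

**Last-Iterate Guarantees in CMDPs.** C-PG and its assumptions are due to Montenegro et al. (2024, 2025), whose analysis builds on Yang et al. (2020). The exact-gradient upper rate is theirs, and our proof recovers it while accounting for the projection onto $\Theta$. Lu et al. (2026) compare recent last-iterate results, listing $\epsilon^{-2}$ and $\epsilon^{-6}$ for C-PG, and develop natural-gradient methods under different assumptions. Without constraints, the rates under gradient domination are $\widetilde O(\epsilon^{1-2/\psi})$ and $\widetilde O(\epsilon^{1-4/\psi})$ (Fatkhullin et al., 2022). See Masiha et al. (2026) for oracle lower bounds. By Corollary 4.2, the constraints cost C-PG additional factors $\epsilon^{-1}$ and $\epsilon^{-2}$, respectively.

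**Time-Scale Separation.** Li et al. (2022) show that a ratio linear in the condition number is necessary and sufficient for local convergence of gradient descent-ascent. Hsieh et al. (2021) exhibit spurious attractors, and Mourrat (2026) shows that two-sided Polyak-Łojasiewicz (PL) conditions do not ensure convergence of the flow.

The closest lower bounds are those of Ha (2026), who uses a limit cycle to prove that a quadratic ratio is necessary in nonconvex-PL games, and of Li et al. (2026), who tightly analyze dual-regularized descent-ascent for nonconvex-concave stationarity. Lower bounds for those larger classes do not transfer to ours. Here the dual problem is an isotropic quadratic, and the primal problem must be gradient dominated for every multiplier.

**Sampled Constraints and Proof Techniques.** Liu et al. (2026) study how sampled constraints bias the equilibria of augmented primal-dual dynamics. In Proposition 3.5, such a bias sustains a cycle, which makes much smaller noise harmful. The way the oscillation stabilizes $z$ is analogous to Kapitza's pendulum. Lemma 3.2 is a standard argument for projected dynamics and their approximations (Dupuis and Nagurney, 1993; Benaïm, 1999). Our upper bound combines the proximal comparison of Davis and Drusvyatskiy (2019) with the suffix averaging of Shamir and Zhang (2013).

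## 6. Conclusion

We determined the complexity of C-PG under gradient domination, up to logarithms. Its exact-gradient rate and its separation of time scales are already optimal among admissible tunings. Its sample complexity improves by exactly one power of $\epsilon$, and remains at least $\epsilon^{-3}$ even under the PL condition.

The lower bounds concern constant admissible tunings and the dual set prescribed by C-PG. They do not exclude faster methods with a smaller dual set, variable learning rates, or different updates. Proposition 3.5 also uses a noise level that varies over distances of order $\epsilon^{1/\psi}$, as the bounded-variance assumption permits. The best exponent under smoother noise, and a matching lower bound for deterministic deployment by C-PG, are not settled here.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 3.3

Put $p=\mu_1-\mu_2$ and $s=\mu_1+\mu_2$. Away from the boundary, (2) reads

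$$\dot u=-pv-\delta s,\qquad \dot v=-pu,\qquad \dot p=uv-b,\qquad \dot s=\delta(u-a).$$

**Part I: the orbit for $\delta=0$.** On the diagonal $u=v=x$, we have $\dot x=-px$ and $\dot p=x^2-b$. The level set

$$p^2+x^2-2b\log x=1\tag{7}$$

is a periodic orbit, with some period $T$. On it, $e^{-1/(2b)}\le x\le1$. The maximum of $|p|$ is $P=\sqrt{1-b+b\log b}$, attained at $x=\sqrt b$. Taking $s=P$ gives an orbit $\mathcal C\subset\mathcal X$ that solves the reflected equation with zero push.

Write $\langle\cdot\rangle$ for time averages on $\mathcal C$. Averaging $\dot p$ gives $\langle x^2\rangle=b$, so $\bar x:=\langle x\rangle\in(b,\sqrt b)$. Averaging the derivative of $p\log x$ gives

$$\langle p^2\rangle=\langle(x^2-b)\log x\rangle\le-b\langle\log x\rangle.$$

With (7), this yields $-\langle\log x\rangle\ge(1-b)/(3b)=7/4$. By Jensen's inequality,

$$\bar c:=\tfrac b2\langle x+1/x\rangle\ge b\cosh(7/4)>\tfrac52b=\sqrt b.$$

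Fix $a\in(\bar x,\sqrt b)$. Then $\bar x<a<\bar c$.

**Part II: transverse coordinates.** Define

$$E=\frac{p^2-1}2+\frac{u^2+v^2}4-b\log\frac{u+v}2,$$

$$y_{1,2}=\frac E{1-b}\pm\frac{u^2-v^2}4,\qquad y_3=\frac{2\big(E+P(P-s)\big)}{1-b}.$$

The functions $E$, $u^2-v^2$, and $s$ are conserved by the unreflected flow when $\delta=0$. Their differentials are independent on $\mathcal C$. Hence, on a fixed compact neighborhood $\mathcal U$ of $\mathcal C$, the norm of $y=(y_1,y_2,y_3)$ is comparable to the distance from $\mathcal C$.

With $\varrho=(u-1)^2+(v-1)^2$, Taylor expansion gives

$$y_1=\frac{p^2}{2(1-b)}+u-1+O(\varrho),\qquad y_2=\frac{p^2}{2(1-b)}+v-1+O(\varrho).\tag{8}$$

The function $Q(u,v)=E+(P^2-p^2)/2$ is convex, with minimum $0$ at $(\sqrt b,\sqrt b)$, and

$$(1-b)y_3=2Q(u,v)+(s-P)^2-4\mu_1\mu_2.\tag{9}$$

Consider the positive definite matrix

$$G=\begin{pmatrix}1&0&1\\0&1&1\\1&1&4\end{pmatrix}.$$

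At $u=v=1$, its first two columns are $\partial_uy$ and $\partial_vy$. At the point of $\mathcal C$ with $\mu_i=0$, the derivative $\partial_{\mu_i}y$ is $-P/(1-b)$ times its third column.

On $\mathcal C$, the terms containing $\delta$ change $E$, $u^2-v^2$, and $s$ at the respective rates $\delta P(b/x-x)/2$, $-2\delta Px$, and $\delta(x-a)$. Over one period, they contribute to $y$ the vector

$$\frac{\delta PT}{1-b}\big(\bar c-\bar x,\ \ \bar c-b\bar x,\ \ 2\bar c+2a-(3+b)\bar x\big)=\delta\,Gw,$$

where

$$w=\frac{PT}{1-b}\big(\bar c-a,\ \ \bar c-a+(1-b)\bar x,\ \ a-\bar x\big).$$

All coordinates of $w$ are positive by Part I.

**Part III: the trap.** Let $Y=y/\delta$ and $\|Y\|_*^2=Y^\top G^{-1}Y$. Define

$$B=\{X\in\mathcal X\cap\mathcal U:\ \max_iY_i\le A_1,\ \|Y\|_*\le A_2\}.$$

We choose $A_1$ large, then $A_2$ large, and finally $\delta$ small. Constants in $O(\cdot)$ may depend on both $A_1$ and $A_2$, whereas $c,C$ do not depend on $A_2$.

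By Grönwall's inequality, a solution starting in $B$ stays within $O(\delta)$ of a solution on $\mathcal C$ during $[0,T]$, and its total push is $O(\delta)$. Let $\delta q_1$ and $\delta q_2$ be the cumulative downward pushes on $u$ and $v$. Let $\delta q_3$ be $P/(1-b)$ times the cumulative push on $\mu_1+\mu_2$. The chain rule gives

$$Y(t)=Y(0)+I(t)-Gq(t)+O(\delta),\qquad I(T)=Gw.\tag{10}$$

Here $I$ is the integral of the drift computed in Part II, so $\|I(t)\|_\infty\le A$ for an absolute constant $A$.

Equations (8) and (9) give two further facts.

- Whenever $q_i$ increases, $Y_i\ge-O(\delta)$.
- For each $i$, there is $t_i\in[0,T]$ with $Y_i(t_i)\le O(\delta)$. For $i=1,2$, take the time when the reference solution has $x=1$. For $i=3$, take a time when it has $x=\sqrt b$.

Since $G$ has nonnegative entries, the second fact and (10) give $Y_i(T)\le2A+O(\delta)<A_1$.

If $q_i(T)>0$, apply the first fact at the last time $q_i$ increases. As $G_{ii}\ge1$, we obtain $q_i(T)\le Y_i(0)+A+1$. Thus, $\|q(T)\|\le C$ and $-\langle Y(0),q(T)\rangle\le C$. Also, $w>0$ and $Y_i(0)\le A_1$ imply $\langle Y(0),w\rangle\le C-c\|Y(0)\|_*$. Therefore,

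$$\begin{aligned}\|Y(T)\|_*^2&\le\|Y(0)\|_*^2+2\langle Y(0),w-q(T)\rangle+C\\&\le\|Y(0)\|_*^2-c\|Y(0)\|_*+C.\end{aligned}$$

For large $A_2$, the right-hand side is less than $A_2^2$ whenever $\|Y(0)\|_*\le A_2$. Hence, $(B,T)$ is a trap.

**Part IV: initialization and infeasibility.** Let $x_0<\sqrt b$ solve $x_0^2-2b\log x_0=1+P^2$. Then $x_0>e^{-1/b}>10^{-3}$. Start from $X_0=(x_0,x_0,0,0)$ with $\delta=0$.

Until $x$ reaches $\sqrt b$, we have $\mu_1=0$, $\dot\mu_2=(b-x^2)/2$, and $\dot x=\mu_2x$. The quantity $2\mu_2^2+x^2-2b\log x$ is conserved. So the solution reaches $x=\sqrt b$ in finite time with $\mu_2=P$, and follows $\mathcal C$ afterward.

For a fixed large integer $n$, the solution with $\delta>0$ is thus within $C\delta$ of $\mathcal C$ at time $nT$, with $C$ independent of $A_1$ and $A_2$. Choosing these constants large enough makes $(B\cup\{X_0\},nT)$ a trap.

All its trajectories satisfy $u,v>10^{-3}$ and $|u-v|=O(\delta)$. Finally,

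$$\max\{h_1,h_2\}=|uv-b|+\delta(u-a).$$

This is positive if $u>a$. If $u\le a$, it is at least $b-a^2-O(\delta)>0$. ∎

### A.2 Proof of Theorem 4.1

Write $\zeta=\omega/10$, $\lambda(\theta)=g(\theta)^+/\omega$, and

$$H=f+\frac{\|g^+\|^2}{2\omega},\qquad \Delta=H-\min_\Theta H\le1/\omega.$$

We abbreviate $H_k=H(\theta_k)$ and $\Delta_k=\Delta(\theta_k)$.

**Part I: basic inequalities.** Assumption 2.1 gives $f\ge f^*-\|g^+\|$, and $\min H\le f^*$. Hence,

$$f-f^*\le\Delta,\qquad \|\lambda(\theta)\|\le2+\sqrt{2\Delta(\theta)/\omega}.\tag{11}$$

It therefore suffices to prove $\Delta_K\le2\omega$.

We have $H\ge\mathcal L_\omega(\cdot,\lambda(\theta))$, with equal values and gradients at $\theta$. So $H$ inherits Assumption 2.2, as observed by Montenegro et al.

For $k\ge1$, we have $\lambda_k=\Pi_\Lambda((g(\theta_k)+\xi_k)/\omega)$, where $\xi_k$ is the dual error. The function $a\mapsto\max_{\lambda\in\Lambda}\{\langle\lambda,a\rangle-\frac\omega2\|\lambda\|^2\}$ is $1/\omega$-smooth and has gradient $\lambda_k$ at $g(\theta_k)+\xi_k$. Consequently,

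$$H_{k+1}\le\mathcal L_\omega(\theta_{k+1},\lambda_k)+\big(\|\theta_{k+1}-\theta_k\|^2+\|\xi_k\|^2\big)/\omega.$$

Fix $y\in\Theta$, and put $r_k=\|\theta_k-y\|$ and $s_k=\|\theta_{k+1}-\theta_k\|$. Smoothness and the projection inequality give

$$\mathcal L_\omega(\theta_{k+1},\lambda_k)\le H(y)+\langle\nabla_\theta\mathcal L_\omega(\theta_k,\lambda_k),\theta_{k+1}-y\rangle+\tfrac{L_k}2(r_k^2+s_k^2),$$

$$\langle\widehat\nabla_\theta\mathcal L_\omega(\theta_k,\lambda_k),\theta_{k+1}-y\rangle\le(r_k^2-r_{k+1}^2-s_k^2)/(2\zeta).$$

If $L_k\le3/\omega$, then $1/\omega+L_k/2\le1/(4\zeta)$. Combining the three inequalities with Young's inequality yields

$$H_{k+1}-H(y)\le\frac{r_k^2-r_{k+1}^2}{2\zeta}+\frac{L_k}2r_k^2+\langle\beta_k+\nu_k,y-\theta_k\rangle+\zeta\|\beta_k+\nu_k\|^2+\frac{\|\xi_k\|^2}\omega.\tag{12}$$

**Part II: windows.** To a starting time $1\le j\le K$, associate

$$D=\max\{\Delta_j,\omega\},\quad L=6\sqrt{D/\omega},\quad n=\lfloor1/(\zeta L)\rfloor,\quad w_k=(1+3\zeta L)^{-(k-j+1)}.$$

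Since $\zeta L\le0.6$, we have $n\ge\max\{1,1/(2\zeta L)\}$. Also, $w_k\in[e^{-3},1]$ for $j\le k<j+n$. Let $y_j$ minimize $H(y)+21L\|y-\theta_j\|^2$ over $\Theta$, and let $\bar H_j$ be the minimum.

Continue the process to time $2K$, so that all windows are defined. With probability at least $1-\epsilon$, we have, for all $k\le2K$,

$$\|\nu_k\|^2\le C\gamma\omega L_k^2,\qquad \|\xi_k\|^2\le C\gamma\omega^{1+2/\psi}/\iota\le\omega^2,\tag{13}$$

and, for all $j\le i<l\le j+n$ and $y\in\{\theta_i,y_j\}$,

$$\sum_{k=i}^{l-1}w_k\mathbf 1\{L_k\le L\}\langle\nu_k,y-\theta_k\rangle\le\frac L2\sum_{k=i}^{l-1}w_kr_k^2+C\gamma\omega L.\tag{14}$$

Indeed, (13) follows from the tail bounds. For (14), recall that a centered $s$-sub-Gaussian vector satisfies $\mathbb Ee^{\langle a,\nu\rangle}\le e^{s^2\|a\|^2}$. Apply the maximal inequality to the corresponding exponential supermartingale, with $s^2=L^2\gamma\omega/\iota$ and parameter $L/(2s^2)$. There are $O(K^2)\le\omega^{-6}$ events, and $C$ can be chosen so that each fails with probability at most $\omega^8$.

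On this event, $L_k\le2+\|\lambda(\theta_k)\|\le3/\omega$. By (11), $\Delta_k\le2D$ implies $L_k\le L$.

Suppose that $\Delta_k\le2D$ for $j\le k<l$. Use $\langle\beta_k,y-\theta_k\rangle\le Lr_k^2/2+\|\beta_k\|^2/(2L)$ in (12), multiply by $w_k$, and apply (14). The distances telescope, leaving

$$\sum_{k=i}^{l-1}w_k\big(H_{k+1}-H(y)\big)\le\frac{\|\theta_i-y\|^2}{2\zeta}+(l-i)\mathcal E+C\gamma\omega L,\tag{15}$$

where $\mathcal E=C\gamma\big(L\omega^{2/\psi}/\iota+L^2\omega^2\big)$.

**Part III: controlling every iterate.** Let $A_i$ be the average of $H_{i+1},\dots,H_l$ with weights $w_i,\dots,w_{l-1}$. Taking $y=\theta_i$ in (15) gives

$$A_i\le H_i+E_i,\qquad E_i=C\Big(\mathcal E+\frac{\gamma\omega L}{l-i}\Big).$$

For $i>j$, we have $A_{i-1}=t_iH_i+(1-t_i)A_i$ with $t_i\le C/(l-i)$. Hence, $A_i\le A_{i-1}+t_iE_i$. Summing these inequalities,

$$H_l=A_{l-1}\le H_j+C(\mathcal E\iota+\gamma\omega L)\le H_j+C\gamma D.$$

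The last step uses $\omega L\le6D$ and $L^2\omega^2\iota\le36D$. For small $\gamma$, we get $\Delta_l\le2D$. By induction, this bound and (15) hold throughout the window.

**Part IV: progress in a window.** Put $\varphi(D)=\min\{D,D^{2/\psi}\}$. We claim that

$$\bar H_j-\min H\le D-c\,\varphi(D)/L.\tag{16}$$

This is immediate if $\Delta_j\le D/2$. Otherwise, let $y'$ minimize $H(y)+42L\|y-\theta_j\|^2$. Comparing with $y=\theta_j$ gives both

$$\bar H_j\le\tfrac12\big(H_j+H(y')\big)\qquad\text{and}\qquad \bar H_j\le H_j-21L\|y'-\theta_j\|^2.$$

If $\Delta(y')\le D/4$, the first inequality proves (16). If not, optimality of $y'$ and gradient domination give $84L\|y'-\theta_j\|\ge(\alpha D/4)^{1/\psi}$. The second inequality then proves (16).

Now apply (15) with $i=j$, $l=j+n$, and $y=y_j$. Since $\sum w_k\ge e^{-3}/(2\zeta L)$ and $e^3<21$, some $j'\in(j,j+n]$ satisfies $H_{j'}\le\bar H_j+C\mathcal E$. For $\omega\le D\le1/\omega$,

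$$L\mathcal E\le C\gamma\big(D\omega^{2/\psi-1}+D^{3/2}\omega^{1/2}\big)\le C\gamma\,\varphi(D).$$

Using $\zeta(j'-j)\le1/L$, we conclude that, for small $\gamma$,

$$\Delta_{j'}\le D-c\,\zeta\,(j'-j)\,\varphi(D).\tag{17}$$

**Part V: rates computation.** Start from $j=1$ and repeatedly replace $j$ by $j'$. Along these times, $D$ is nonincreasing. By (17), the transitions starting with $D>\omega$ and $D\in(2^{m-1},2^m]$ take at most $C2^m/(\zeta\varphi(2^m))$ iterations in total.

Summing over the dyadic ranges between $\omega$ and $1/\omega$ gives at most $C\tau_\epsilon/\omega$ iterations. After that, every window has $D=\omega$. For a large enough constant in $K$, the time $K$ belongs to such a window, and Part III yields $\Delta_K\le2\omega$. ∎
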